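# An Asymptotically Sharp Convergence Threshold for Extended Neighborhood Message Passing in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended neighborhood message passing (ENMP), introduced by Yang, Wang and Lan, absorbs the loops of length at most $r+2$ of a factor graph into its local updates. Its convergence is guaranteed when $r+2$ reaches the length of the longest loop, which can be twice the number $n$ of variables. We determine how far this requirement can be lowered for linear Gaussian models with proper priors. Let $\kappa$ bound the absolute row sums of the factor precisions, relative to the smallest prior precision, and let $n\ge\sqrt\kappa$. ENMP converges geometrically on every factor graph once $r\ge\sqrt\kappa\,(\ln(n/\sqrt\kappa)+4)$. Conversely, as $\kappa$ and $n/\sqrt\kappa$ tend to infinity, we construct DC state estimation problems on planar networks of degree at most eight on which belief propagation converges, but the ENMP means diverge for almost all data and every even $r$ from $4$ to $(1-o(1))\sqrt\kappa\ln(n/\sqrt\kappa)$. This determines the worst-case threshold, including its leading constant. Convergence does not imply accuracy: for every even $r\ge4$, a converged variance can be wrong by a factor of order $\kappa$.

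## 1 Introduction

Linear Gaussian models underlie many distributed estimation problems, including DC state estimation in power networks. Their posteriors are products of priors and local measurement factors, so marginals can be estimated by passing messages on a factor graph. When the graph has loops, the first question about such an iteration is whether it converges.

For belief propagation (BP), this question has a long history. Weiss and Freeman [2] used computation trees to show that converged means are exact. Convergence holds under walk-summability [3] or a pairwise convex decomposition [4]. For general linear Gaussian models, Du et al. [5] proved that the precisions always converge and that the means are governed by a spectral radius. Sui et al. [6] and Marelli et al. [7] related the accuracy of BP-based estimators to the loop-free depth of the network.

Another line of work enlarges the local updates. Cantwell and Newman [8] and Kirkley et al. [9] give each variable a neighborhood containing its short loops, and compute each message on the difference of two neighborhoods. Hack et al. [10] extended this approach to other graphical models. Yang, Wang and Lan [1] close the neighborhoods recursively on a factor graph, which yields ENMP. They prove that ENMP converges to the exact marginals if $r\ge\mathcal L_{\max}-2$, where $\mathcal L_{\max}$ is the length of the longest loop. For smaller $r$, their *approximate regime*, they give no convergence guarantee. In their experiments, larger values of $r$ converge faster.

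The results for BP do not settle this regime, because ENMP does not unwrap the factor graph as BP does. Subtracting one neighborhood from another can remove factors from the computation. A related effect appears in [10] as "missing legs" in tensor networks. We use this effect to build a subnetwork that passes messages in one direction and blocks them in the other.

Our contributions concern linear Gaussian models with at most $n$ variables and conditioning parameter $\kappa$ (Definition 1). Write $\nu=\ln(n/\sqrt\kappa)$ and assume $\nu\ge1$.

- **Convergence.** ENMP converges for every even $r\ge\sqrt\kappa(\nu+4)$, with no assumption on degrees, loop lengths or walk-summability (Theorem 1).
- **A matching lower bound.** On a planar power network of bounded degree where BP converges, ENMP can diverge for every even $r$ with $4\le r\le\sqrt\kappa(\nu-\ln\nu-12)-600\nu$ (Theorem 2). The ratio of the two bounds tends to one as $\kappa,\nu\to\infty$.
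- **A limit on accuracy.** For every even $r\ge4$, the worst-case ratio of the ENMP variance to the true variance is of order $\kappa$ (Proposition 1).

Section 2 states the problem. Section 3 proves convergence, Section 4 gives the constructions, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Modeling and Problem Formulation

Let $\mathbb G$ be a factor graph with scalar variables $x_i$ and factors
$$f_a(\mathbf x_a)\propto\exp\left(-\tfrac12\mathbf x_a^{\mathsf T}\Lambda_a\mathbf x_a+\boldsymbol\eta_a^{\mathsf T}\mathbf x_a\right).$$
The vectors $\boldsymbol\eta_a$ are linear functions of the *data*, that is, the prior means and the measured values.

**Definition 1 [$\kappa$-bounded model].** Let $\kappa>1$. The model is $\kappa$-bounded if every $\Lambda_a$ is positive semidefinite, every variable has a unary prior factor of precision at least $1$, and
$$\sum_{a}\sum_j|(\Lambda_a)_{ij}|\le\kappa\quad\text{for every }i. \tag{1}$$

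Every linear Gaussian model with independent proper priors is $\kappa$-bounded for some $\kappa$, after a common rescaling of the variables. Its posterior precision matrix then has condition number at most $\kappa$.

In *DC state estimation*, the variables are the phase angles at the buses of a network. A measurement is a noisy observation of a flow $B_{ik}(x_i-x_k)$ or an injection $\sum_kB_{ik}(x_i-x_k)$, where $B_{ik}>0$ is the susceptance of the branch $ik$.

We describe the neighborhoods of [1] through classes of factors, which resemble the local blocks of Carmesin [11]. Throughout, $r$ is even.

**Definition 2 [Cluster].** Join two factors if they lie on a common loop of length at most $r+2$. The connected classes of factors are the *clusters*. A cluster *contains* every variable on which one of its factors depends.

The recursion in [1, Definitions 1 and 2] starts from the factors adjacent to $x_i$. It repeatedly adds the variables of each included factor and all loops of length at most $r+2$ through that factor. Hence the extended neighborhood $N_i$ consists of the clusters containing $x_i$, with their variables. By [1, Definition 3], for a variable $x_j\ne x_i$ of $N_i$,
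$$N_{j\setminus i}\ \text{ consists of the clusters containing }x_j\text{ but not }x_i,\text{ with their variables.} \tag{2}$$
Each prior is a cluster by itself. Thus the residual neighborhood $N_{j\setminus i}$ includes the prior of $x_j$ and no other prior.

The message $e=(i\leftarrow j)$ is a Gaussian function of $x_j$ with precision $P_e$ and potential $\eta_e$. To update it, ENMP multiplies the factors of $N_{j\setminus i}$ by the messages $(j\leftarrow k)$ of its other variables $x_k$, and integrates those variables out. Put
$$Q_e(\mathbf x)=\sum_{f_a\in N_{j\setminus i}}\mathbf x_a^{\mathsf T}\Lambda_a\mathbf x_a+\sum_{x_k\in N_{j\setminus i},\,k\ne j}P_{j\leftarrow k}x_k^2 ,$$
and let $\hat{\mathbf x}$ minimize $Q_e$ subject to $x_j=1$. The Schur complement updates of [1] are
$$P_e^{\rm new}=Q_e(\hat{\mathbf x}),\qquad \eta_e^{\rm new}=\sum_{k\ne j}\hat x_k\,\eta_{j\leftarrow k}+\sum_{f_a\in N_{j\setminus i}}\hat{\mathbf x}_a^{\mathsf T}\boldsymbol\eta_a. \tag{3}$$
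All messages are updated in parallel, so
$$\boldsymbol\eta^{t+1}=M(\mathbf P^t)\boldsymbol\eta^t+\mathbf b(\mathbf P^t),\qquad M(\mathbf P)_{(i\leftarrow j),(j\leftarrow k)}=\hat x_k, \tag{4}$$
where the remaining entries of $M(\mathbf P)$ are zero. The belief of $x_i$ is computed in the same way from $N_i$ and the messages $(i\leftarrow j)$.

We allow any Gaussian initialization with nonnegative precisions for which the first update is defined. After that update the precisions are *admissible*, meaning that
$$1\le P_{i\leftarrow j}\le\sum_{f_a\in N_{j\setminus i}}(\Lambda_a)_{jj}. \tag{5}$$
The lower bound comes from the prior. The upper bound follows by evaluating $Q_e$ with all other variables equal to zero.

We say that ENMP *converges* on a model if, for all data, the messages tend to a limit that does not depend on the initialization.

**Definition 3 [Convergence threshold].** Let $r^*(n,\kappa)$ be the smallest even number such that, for every even $r\ge r^*(n,\kappa)$, ENMP converges on every $\kappa$-bounded model with at most $n$ variables.

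The theorem of [1] gives $r^*(n,\kappa)\le2n-2$. Our aim is to find the asymptotic value of $r^*(n,\kappa)$.

## 3 Convergence in the Approximate Regime

### 3.1 Computation graph modeling

The distance between two variables is the number of factors on a shortest path between them. Set
$$R=\Big\lfloor\frac{r+2}{4}\Big\rfloor,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<e^{-2/\sqrt\kappa}.$$
Let $V_r$ be the largest number of variables in a ball of radius $R$ in $\mathbb G$. The next definition adapts the computation tree of [2] to ENMP.

**Definition 4 [Computation graph].** For a message $e$, the graph $\mathbb T_e^0$ is a single root variable $o$, of generation $0$ and with label $e$. To obtain $\mathbb T_e^{t+1}$ from $\mathbb T_e^t$, treat each variable $v$ of generation $t$ as follows. If $v$ has label $(i\leftarrow j)$, attach a fresh copy of $N_{j\setminus i}$, identifying its variable $x_j$ with $v$. The copy of each other variable $x_k$ has generation $t+1$ and label $(j\leftarrow k)$.

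Given a set of messages, place on each variable of generation $t$ the message named by its label. By induction on $t$, the marginal of the root in $\mathbb T_e^t$ is the message $e$ after $t$ updates. A variable of generation $t$ has distance at least $t$ from the root, since every path to the root passes through its ancestors.

**Lemma 1.** *Consider a $\kappa$-bounded model with admissible messages. Let $J$ be the precision matrix of $\mathbb T_e^t$, where $t\ge1$, and let $g$ be the column of $J^{-1}$ indexed by the root.*

*(P1) $I\preceq J\preceq\kappa I$.*

*(P2) Every ball of radius $R$ in $\mathbb T_e^t$ has at most $V_r$ variables.*

*(P3) For every $s\ge1$, $\ \sum_{v:\,\operatorname{dist}(o,v)\ge s}g(v)^2\le4\rho^{2s}$.*

The next lemma is the counterpart for ENMP of a result of [5] for BP. We write $\operatorname{spr}$ for the spectral radius.

**Lemma 2.** *On a $\kappa$-bounded model and for every $r$, the precisions converge geometrically to a limit $\mathbf P^*$ that depends on neither the data nor the initialization. Put $M_*=M(\mathbf P^*)$. If $\operatorname{spr}(M_*)<1$, then all messages converge geometrically to a unique fixed point, and the beliefs converge.*

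Both lemmas are proved in Appendix A.

### 3.2 A sufficient condition

**Theorem 1.** *Consider a $\kappa$-bounded model. Let $\nu_r=\max\{0,\ln(V_r/\sqrt\kappa)\}$ and $0\le\gamma<1$. If $r$ is even and*
$$r\ge\sqrt\kappa\Big(4+\frac{\nu_r}{1-\gamma}\Big), \tag{6}$$
*then $\operatorname{spr}(M_*)<e^{-2\gamma/\sqrt\kappa}$, and ENMP converges geometrically to a unique fixed point. In particular, if there are at most $n$ variables and $n\ge\sqrt\kappa$, then ENMP converges for every even $r\ge\sqrt\kappa(\ln(n/\sqrt\kappa)+4)$.*

**Proof.** We bound the growth of the computation graph and then compare it with the decay in (P3).

*(i) Every sphere of radius $s$ in $\mathbb T_e^t$ has at most $V_r\theta^s$ variables, where $\theta=e^{4(1-\gamma)/\sqrt\kappa}$.*

Since $r$ is even, $R\ge r/4$. Hence (6) gives $R\ge m:=\lceil\sqrt\kappa\rceil$.

Fix a variable $v$. By (P2), one of the $m$ spheres around $v$ with radii $R-m+1,\dots,R$ has at most $V_r/m\le e^{\nu_r}$ variables. Its radius $R_v\ge1$ satisfies
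$$R_v>R-\sqrt\kappa\ge\frac{\sqrt\kappa\,\nu_r}{4(1-\gamma)}.$$
This sphere therefore has at most $\theta^{R_v}$ variables.

We now use induction on $s$, simultaneously for all centers. For $s\le R$, the claim follows from (P2). For $s>R$, every variable at distance $s$ from $v$ is at distance $s-R_v$ from some variable of the chosen sphere. There are at most $\theta^{R_v}V_r\theta^{s-R_v}$ such variables, as required.

*(ii) The spectral radius of $M_*$ is at most $\rho\sqrt\theta$.*

Set the data to zero, and start from precisions $\mathbf P^*$ and potentials $\boldsymbol\xi$. After $t$ updates the potentials are $M_*^t\boldsymbol\xi$. The potential of the root marginal is its mean divided by its variance, so
$$(M_*^t\boldsymbol\xi)_e=\frac1{g(o)}\sum_{v\text{ of generation }t}g(v)\,\xi_{\operatorname{label}(v)}.$$
By (P1), $g(o)\ge1/\kappa$. Applying the Cauchy–Schwarz inequality on each sphere around the root, and using (i) and (P3), gives
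$$\|M_*^t\|_\infty\le2\kappa\sqrt{V_r}\sum_{s\ge t}(\rho\sqrt\theta)^s.$$
Since $\rho\sqrt\theta<e^{-2\gamma/\sqrt\kappa}\le1$, the bound on the spectral radius follows. Lemma 2 gives convergence. The last assertion follows by taking $\gamma=0$ and using $V_r\le n$. $\square$

**Remark 1.** Condition (6) involves only local volume. Suppose that balls of radius $R\ge1$ have at most $CR^d$ variables. Then $r\ge C'\sqrt\kappa\ln(2\kappa)$ suffices, where $C'$ depends only on $C$ and $d$. This is independent of the size of the network and of its longest loop. The theorem concerns the iterations only; a single update can still be expensive when the clusters are large.

## 4 A Matching Lower Bound for DC State Estimation

### 4.1 Network model

Fix $K=(\kappa-1)/4\ge100$ and $w=K/5$. Fix also integers $D\ge1$ and $L\ge2$, and put $F=2^D$.

We first define a pairwise model on a graph $H$. Every vertex has prior precision $1$. An *ordinary link* of weight $\omega$ contributes the quadratic form $\omega(x_j-x_k)^2$. A *scaling link* $k\to j$ has weight $w$ and contributes $w(x_j/\sqrt2-x_k)^2$. Orientations of ordinary links serve only as labels.

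**Definition 5 [Diode].** A diode from $p_0$ to $p_3$ consists of three ordinary links $p_0\to p_1\to p_2\to p_3$ of weight $w$, together with a *strip*. The strip has vertices $s_{-1},s_0,\dots,s_{8L}$, where
$$s_{-1}=p_3,\qquad s_0=p_2,\qquad s_{4L}=p_1,\qquad s_{8L}=p_0,$$
and all other vertices are new. Its edges join $s_a$ to $s_b$ whenever $1\le|a-b|\le2$. The edge $s_0s_{-1}$ is the link $p_2\to p_3$. All other strip edges are unoriented ordinary links of weight $1$, called *weak*.

**Definition 6 [Two-stage ring].** A *stage* from a hub $h$ to a hub $h'$ has three parts.

1. The *splitting tree* is a complete binary tree of depth $D$ rooted at $h$. Each edge is replaced by a diode pointing away from the root.
2. The *merging tree* is a complete binary tree of depth $D$ rooted at $h'$. Its edges are scaling links pointing toward the root.
3. There are $F$ *lines* from the leaves of the splitting tree to those of the merging tree, matched in left-to-right order. Each line is a directed path of $L$ ordinary links of weight $K$.

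The graph $H$ consists of a stage from $h_1$ to $h_2$ and a stage from $h_2$ to $h_1$.

To obtain a DC state estimation problem, regard each ordinary link as a branch of unit susceptance with a flow measurement of precision $\omega$. Replace each scaling link $k\to j$ by a new bus $v$, joined to $j$ and $k$ by branches of susceptances $1/\sqrt2$ and $1$, respectively. These two branches have no flow measurements. With $B=1+1/\sqrt2$, give $v$ prior precision $2wB^2$ and an injection measurement of precision $2w$.

For an oriented link $j\to i$ of $H$, we call $(i\leftarrow j)$ its *forward message*.

**Lemma 3.** *The construction has the following properties.*

*(Q1) The DC network is planar, has maximum degree eight, and has at most $40FL$ buses. The DC model and the pairwise model are both $\kappa$-bounded.*

*(Q2) Change the signs of suitable variables. From the second iteration on, the messages of the DC model between vertices of $H$ follow the updates of the pairwise model. If these messages converge, so do the others.*

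*Suppose now that $4\le r\le4L-2$, and consider the pairwise model.*

*(Q3) Every strip is a cluster, and every other factor is a cluster by itself. In every diode, $P^*_{p_1\leftarrow p_2}=1$ and $P^*_{p_0\leftarrow p_1}<2$.*

*(Q4) For an oriented link $j\to i$, the residual neighborhood $N_{j\setminus i}$ includes all oriented links entering $j$. If $j\to i$ is the first link of a diode, it also includes the first and last links of the other diode leaving $j$. It includes no further oriented link. The tail of each link entering $j$ meets at most two weak links of $N_{j\setminus i}$.*

The proof is in Appendix B. By (Q3), a diode sends almost no precision backward along its main path, whatever lies beyond it. The splitting tree can therefore copy a forward message $F$ times with little loss. The merging tree then multiplies the potential by about $\sqrt F$, while the lines attenuate it by about $e^{-2L/\sqrt\kappa}$. The next lemma makes this comparison precise.

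### 4.2 Divergence of the means

We repeatedly use a standard fact: a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. In the pairwise model, it implies that the minimizers in (3) are nonnegative. Hence $M(\mathbf P)\ge0$ entrywise, for every $r$.

Let $\mathcal H$ be the set of the four forward messages on links leaving the hubs. Let $\ell=4D+L$, the number of links on a directed route through one stage.

**Lemma 4.** *Let $4\le r\le4L-2$. In the pairwise model, every $e\in\mathcal H$ satisfies $\sum_{e'\in\mathcal H}(M_*^\ell)_{ee'}\ge\Gamma$, where*
$$\ln\Gamma=\frac{\ln F}{2}-\frac{100D}{\sqrt K}-\min\Big\{\frac{5L}{\sqrt K},\ \frac{L}{\sqrt K-1}+4\Big\}. \tag{7}$$

The proof is in Appendix C.

**Theorem 2.** *Let $\nu=\ln(n/\sqrt\kappa)\ge1$, and suppose that*
$$r_0:=\sqrt\kappa\,(\nu-\ln\nu-12)-600\nu\ge4.$$
*There is a $\kappa$-bounded DC state estimation problem, on a planar network with at most $n$ buses and maximum degree eight, with the following properties.*

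*(a) For every even $r$ with $4\le r\le r_0$ and every fixed initialization, the ENMP belief means are unbounded for Lebesgue-almost all data.*

*(b) For $r\in\{0,2\}$, ENMP coincides with BP and converges.*

**Proof.** We choose the parameters, and then prove (a) and (b).

*(i) The parameters can be chosen so that $4L-2\ge r_0$, $40FL\le n$ and $\Gamma>1$.*

The hypothesis implies $\sqrt\kappa>600$ and $\nu-\ln\nu>12$. Let $F=2^D$ be the largest power of two not exceeding $e^\nu/(10\nu)$. Then
$$9<\nu-\ln\nu-3\le\ln F\le\nu.$$
Set
$$L=\Big\lfloor\tfrac14\big((\sqrt\kappa-600)\ln F-8\sqrt\kappa\big)\Big\rfloor.$$
We obtain
$$4L-2\ge\sqrt\kappa(\nu-\ln\nu-11)-600\nu-6\ge r_0,$$
so $L\ge2$. Moreover, $40FL\le10F\sqrt\kappa\,\nu\le n$.

Next, use (7) together with $\sqrt\kappa-1\le2\sqrt K\le\sqrt\kappa$ and $400D\le578\ln F$. This gives
$$4(\sqrt K-1)\ln\Gamma\ge(\sqrt\kappa-581)\ln F-8\sqrt\kappa-4L>0.$$

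*(ii) If $\Gamma>1$ and $4\le r\le4L-2$, the means are unbounded for almost all data.*

Use the signs of (Q2). Starting from arbitrary data, add $\tau$ to the prior potential of every vertex of $H$. The precisions do not change. By (3), the potentials of the messages between vertices of $H$ change by $\tau\boldsymbol\xi^t$, where
$$\boldsymbol\xi^1=\mathbf 1,\qquad\boldsymbol\xi^{t+1}=M(\mathbf P^t)\boldsymbol\xi^t+\mathbf 1.$$
The matrices $M(\mathbf P^t)$ are nonnegative and tend to $M_*$. Fix $\Gamma'\in(1,\Gamma)$. By Lemma 4, for all large $t$,
$$\min_{e\in\mathcal H}\xi_e^{t+\ell}\ge\Gamma'\min_{e\in\mathcal H}\xi_e^t.$$
Since $\boldsymbol\xi^t\ge\mathbf 1$, these coordinates grow exponentially.

Take a diode whose vertex $p_0$ is a hub. For $t\ge2$, let $A$ be the aggregated precision matrix on $N_{p_1}$ used for the belief of $p_1$. The matrix $I-A/\kappa$ is nonnegative and has spectral radius less than one. Expanding
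$$A^{-1}=\kappa^{-1}\sum_{s\ge0}(I-A/\kappa)^s$$
shows that $A^{-1}\ge0$ and $(A^{-1})_{p_1p_0}\ge w/\kappa^2$.

The belief mean of $p_1$ is thus an affine function of $\tau$ with slope at least $w\,\xi^t_{p_1\leftarrow p_0}/\kappa^2$. This slope tends to infinity, so the sequence of means is bounded for at most one value of $\tau$. Fubini's theorem proves (a).

*(iii) For $r\le2$, the iteration is BP and converges.*

The factor graph has no loop of length four. Every cluster is therefore a single factor, and (3) is the BP update of a variable-to-factor message. BP is known to converge on pairwise models of this kind [3], [4]. We include a short argument that covers our initializations.

Let $\Lambda$ be the global precision matrix of the pairwise model, and let $\mathbf y=\Lambda^{-1}\mathbf 1\ge0$. Take all prior potentials equal to $1$ and all other factor potentials equal to $0$. Start from zero message potentials and the largest admissible precisions.

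For $e=(i\leftarrow j)$, the precision matrix $J$ of the tree $\mathbb T_e^t$ has the same diagonal entries as $\Lambda$, except at the root. Raise the root entry to $\Lambda_{jj}$. This does not change the potential of the root marginal.

Let $\tilde{\mathbf y}$ assign the value $y_k$ to every copy of $x_k$. Each row of $J$ is now a row of $\Lambda$ with some nonpositive entries omitted, so $J\tilde{\mathbf y}\ge\mathbf 1$. Since $J^{-1}\ge0$, the root mean is at most $y_j$. Hence $0\le\eta_e^t\le\kappa y_j$.

The coordinatewise lower limit $\mathbf u$ of $\boldsymbol\eta^t$ is therefore finite, and (4) gives $\mathbf u\ge M_*\mathbf u+\mathbf 1$. As $M_*\ge0$, this implies $\operatorname{spr}(M_*)<1$. Lemma 2 and (Q2) prove (b). $\square$

Combining the two theorems gives the threshold.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$\sqrt\kappa(\nu-\ln\nu-12)-600\nu<r^*(n,\kappa)<\sqrt\kappa(\nu+4)+2.$$
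*Consequently, as $\kappa\to\infty$ and $n/\sqrt\kappa\to\infty$, at any relative rates,*
$$r^*(n,\kappa)=(1+o(1))\,\sqrt\kappa\,\ln\frac n{\sqrt\kappa}.$$
*The same holds if the models are restricted to DC state estimation on planar networks of degree at most eight.*

**Remark 2.** Divergence does not require a large network. Take $D=1$, $L=2$ and $\kappa=10^6$. The network has 82 buses, and (7) gives $\ln\Gamma=\tfrac12\ln2-110/\sqrt K>0$. By steps (ii) and (iii), ENMP converges on it for $r=0,2$ and diverges for $r=4,6$.

**Remark 3.** Damping the potentials by a fixed factor does not stabilize these examples. The nonnegative matrix $M_*$ has a real eigenvalue at least $\Gamma^{1/\ell}>1$. Hence $(1-\alpha)I+\alpha M_*$ has an eigenvalue greater than one for every $\alpha\in(0,1]$.

### 4.3 Accuracy of the fixed point

The theorem of [1] gives exactness as well as convergence. A single diode shows that no value of $r\ge4$ gives even approximate exactness uniformly over $\kappa$-bounded models when $\kappa$ is large.

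**Proposition 1.** *Let $\kappa\ge13$ and let $r\ge4$ be even. There is a $\kappa$-bounded model, with flow measurements only and at most $2r+10$ buses, on which the ENMP messages are stationary from the third iteration. At one bus, the ratio of the ENMP variance to the true variance exceeds $(\kappa-9)/144$.*

**Proof.** Take one diode, now with $w=(\kappa-9)/4$ and $L=\lceil(r+2)/4\rceil$. Give $p_3$ prior precision $w$. The largest row sum in (1) is $1+4w+8=\kappa$, attained at $p_1$. There are $8L+2\le2r+10$ buses.

The proof of (Q3) applies without change. The strip contains every variable, so it belongs to no residual neighborhood. The updates involve only priors and the path $p_0p_1p_2$, and are stationary from the third iteration.

The belief precision of $p_0$ is the minimum of the aggregated quadratic form on $N_{p_0}$ subject to $x_{p_0}=1$. Evaluate this form at $x_{p_0}=x_{p_1}=1$, with all other coordinates zero. The prior contributes $1$, the message $(p_0\leftarrow p_1)$ contributes less than $2$, and the weak links contribute $6$. The ENMP variance therefore exceeds $1/9$.

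The full quadratic form is at least
$$wx_{p_3}^2+w\sum_{s=0}^2(x_{p_s}-x_{p_{s+1}})^2\ge\frac w4\,x_{p_0}^2.$$
So the true variance is at most $4/w$, and the ratio exceeds $w/36$. $\square$

The order of this error is the largest possible. In every $\kappa$-bounded model, the ENMP variances are at most $1$ and the true variances are at least $1/\kappa$.

## 5 Conclusion

For linear Gaussian models with proper priors, the longest loop can be replaced in the convergence guarantee for ENMP by a quantity depending only on conditioning and local volume. When $\kappa$ and $n/\sqrt\kappa$ are large, the worst-case requirement is asymptotically $\sqrt\kappa\ln(n/\sqrt\kappa)$. Planar power networks of bounded degree attain it. On these networks BP converges, so the divergence is introduced by enlarging the neighborhoods. We have not determined the exact coefficient of $\ln n$ for a fixed $\kappa$.

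## Appendix A. Proofs of Lemmas 1 and 2

Map each node of $\mathbb T_e^t$ to the node of $\mathbb G$ that it copies. This projection is injective on the neighbors of every node. For factors and for the root, this is immediate. Any other variable, with label $(j\leftarrow k)$, lies in at most two attached neighborhoods. One is a copy of part of $N_j$. The other is a copy of $N_{k\setminus j}$, which has no factor in common with $N_j$.

It follows that a walk in $\mathbb T_e^t$ is determined by its projection and its position at any one step.

### A.1 Proof of (P1)

All terms of $J$ are positive semidefinite. Every variable carries either its prior or a message of precision at least $1$. Thus $J\succeq I$.

No variable meets two copies of the same factor. By (5), a message on a variable of generation $t$ is bounded by the diagonal entries of factors that this variable does not meet. By (1), every absolute row sum of $J$ is therefore at most $\kappa$. Thus $J\preceq\kappa I$. $\square$

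### A.2 Proof of (P2)

We claim that two distinct copies of a node cannot be joined by a path with at most $r+2$ edges. Otherwise, choose a shortest such path among all pairs of copies. By minimality, its projection is a closed walk with no other repeated node. Its length is not two, by local injectivity. The projection is thus a loop of length at most $r+2$, and its factors lie in one cluster.

Choose a factor on the path. By (2), it belongs to a complete copy of that cluster. This copy contains a closed walk with the same projection, passing through the chosen factor at the same step. The two walks must coincide. This contradicts the distinctness of the endpoints and proves the claim.

Two variables in a ball of radius $R$ are joined by a path with at most $4R\le r+2$ edges. The ball therefore projects injectively into a ball of radius $R$ in $\mathbb G$. $\square$

### A.3 Proof of (P3)

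We use the polynomial approximation argument of Demko, Moss and Smith [12]. Let $C_s$ be the Chebyshev polynomial of degree $s$. Define a polynomial $p$ of degree $s-1$ by
$$1-xp(x)=C_s\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/C_s\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator equals $(\rho^s+\rho^{-s})/2$. On $[1,\kappa]$, the numerator has absolute value at most $1$. Hence (P1) gives $\|J^{-1}-p(J)\|_2\le2\rho^s$. The root column of $p(J)$ vanishes at every distance at least $s$, which proves the claim. $\square$

### A.4 Proof of Lemma 2

Take two admissible precision vectors. Let $J,J'$ be the corresponding matrices on $\mathbb T_e^t$, and let $g,g'$ be the root columns of their inverses. The difference $J'-J$ is diagonal, is supported on generation $t$, and has norm at most $\kappa$. By (P3),
$$|g(o)-g'(o)|=|g^{\mathsf T}(J'-J)g'|\le4\kappa\rho^{2t}.$$
The two precisions after $t$ updates are $1/g(o)$ and $1/g'(o)$, so they differ by at most $4\kappa^3\rho^{2t}$. Comparing a vector with its own later iterates proves geometric convergence. Comparing arbitrary vectors proves uniqueness of the limit.

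The maps $M$ and $\mathbf b$ are smooth on the compact set (5). Hence $M(\mathbf P^t)$ and $\mathbf b(\mathbf P^t)$ converge geometrically.

Suppose that $\operatorname{spr}(M_*)<1$. Choose a norm in which $\|M_*\|<1$, and put $\boldsymbol\eta^*=(I-M_*)^{-1}\mathbf b(\mathbf P^*)$. For some $q<1$ and all large $t$, equation (4) gives
$$\|\boldsymbol\eta^{t+1}-\boldsymbol\eta^*\|\le q\|\boldsymbol\eta^t-\boldsymbol\eta^*\|+O(\rho^{2t}).$$
Thus the potentials converge geometrically to $\boldsymbol\eta^*$. The beliefs are continuous functions of admissible messages, so they converge as well. $\square$

## Appendix B. Proof of Lemma 3

### B.1 Proof of (Q1)

Draw a strip as a row of triangles, with the even indices on one side. The vertices $p_2,p_1,p_0$ occur on that side in this order. The links $p_2p_1$ and $p_1p_0$ can be added there without crossings, leaving $p_0$ and $p_3$ on the outer face.

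If diodes are regarded as edges, each stage is a series-parallel graph between the hubs. Hence $H$ is planar. The DC network is obtained by subdividing edges of $H$, so it is also planar. The largest degree is eight, attained at the branching vertices of the splitting trees.

Counting one hub per stage, each stage has
$$(2F-2)(8L+1)+FL+(F-1)+(2F-2)\le20FL$$
buses.

It remains to check (1), with $\kappa=1+20w$ and $w\ge20$. An ordinary link contributes $2\omega$ at each endpoint. An injection replacing $k\to j$ contributes less than $5w$ at $j$ and less than $7w$ at $k$. The scaling link itself contributes less at both. The resulting bounds are as follows.

| Bus | Row sum, including the prior, is at most |
|---|---|
| Interior of a line | $1+20w$ |
| Merging tree, other than a hub | $1+17w$ |
| Hub | $9+14w$ |
| Any other vertex of a diode | $11+12w$ |
| Added injection bus | $6wB^2<18w$ |

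All of these are at most $\kappa$, and all prior precisions are at least $1$. $\square$

### B.2 Proof of (Q2)

An added bus $v$ is adjacent in the factor graph only to its prior and its injection factor. It lies on no loop, so the clusters of the two models correspond.

By (2), every message sent by $v$ equals its prior from the first iteration on. Messages sent to $v$ enter no other update, and they converge whenever their inputs do. Integrating out $x_v$ leaves the quadratic form
$$\min_{x_v}\Big\{2w\big(Bx_v-x_j/\sqrt2-x_k\big)^2+2wB^2x_v^2\Big\}=w\big(x_j/\sqrt2+x_k\big)^2.$$

Starting at $h_1$, assign signs that are constant along ordinary links and reverse along scaling links. The sign in a merging tree depends only on the level, and a circuit of the ring has $2D$ reversals. The assignment is therefore consistent. It turns the displayed form into that of a scaling link and leaves ordinary links unchanged. $\square$

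### B.3 Proof of (Q3)

A cycle with $s$ edges in $H$ is a loop of length $2s$ in the factor graph. Since $r\ge4$, the triangles of a strip place all its edges in one cluster. Since $r+2\le4L$, it suffices to show that a cycle $C$ not contained in a strip has more than $2L$ edges.

The edges of $C$ in a given strip split into paths between its terminals $p_0,\dots,p_3$. Unless such a path joins $p_2$ and $p_3$, it has at least $2L$ edges. In that case $C$ has more than $2L$ edges, because it also leaves the strip.

Otherwise, replace each of these paths by its link $p_2p_3$. The result is a cycle of oriented links, no longer than $C$. Deleting the lines from the graph of oriented links leaves two trees, one around each hub. Every line joins one tree to the other. The cycle must therefore use at least two whole lines and some tree edges, so it has more than $2L$ edges. This identifies the clusters.

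Apart from its prior, every cluster containing $p_2$ also contains $p_1$. Thus $P^*_{p_1\leftarrow p_2}=1$. The factors of $N_{p_1\setminus p_0}$ are the prior of $p_1$ and the link $p_1p_2$. Hence
$$P^*_{p_0\leftarrow p_1}=1+\frac w{w+1}<2.\qquad\square$$

### B.4 Proof of (Q4)

By (2) and (Q3), the clusters of $N_{j\setminus i}$ other than the prior are as follows.

| Link $j\to i$ | Clusters |
|---|---|
| First link of a diode, $j$ a hub | The two scaling links entering $j$; the first link and the strip of the other diode leaving $j$ |
| First link of a diode, $j$ not a hub | The strip of the diode ending at $j$; the first link and the strip of the other diode leaving $j$ |
| First link of a line | The strip of the diode ending at $j$ |
| Any other oriented link | The oriented links entering $j$ |

The only oriented link of a strip is $p_2\to p_3$, and its tail $p_2$ meets two weak links. The assertions follow. $\square$

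## Appendix C. Proof of Lemma 4

All precisions in this appendix are those of $\mathbf P^*$. Write the form of an oriented link $k\to j$ as $\omega(cx_j-x_k)^2$, where $c\in\{1,1/\sqrt2\}$ and $\omega\le K$. Each vertex with an outgoing oriented link is entered by one ordinary link or by two scaling links. The values $c^2$ of its entering links therefore sum to one.

*Part 1: The forward precisions are $O(\sqrt K)$.*

Let $\bar P$ be the largest forward precision. For a forward message $e=(i\leftarrow j)$, evaluate $Q_e$ at the following vector.

- Set $x_j=1$.
- For each link $k\to j$, set $x_k=c\,\omega/(\omega+P_{j\leftarrow k})$.
- If $j\to i$ starts a diode, set $x_{p_1'}=1$, where $j\to p_1'$ starts the other diode leaving $j$.
- Set all remaining coordinates to zero.

A link $k\to j$ and the message at $k$ together contribute
$$\frac{c^2\omega P_{j\leftarrow k}}{\omega+P_{j\leftarrow k}}\le\frac{c^2K\bar P}{K+\bar P}.$$
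By (Q4), all other oriented links contribute zero. The prior contributes $1$. By (Q3), the message at $p_1'$ contributes less than $2$.

At most nine weak links meet a nonzero coordinate: three at $j$, four at $p_1'$, and two at the tail of an entering link. Each contributes at most $1$. Consequently,
$$\bar P\le12+\frac{K\bar P}{K+\bar P}.$$
This gives $\bar P\le6+\sqrt{36+12K}$. Since $K\ge100$,
$$\bar P+2\le4.5\sqrt K. \tag{8}$$

*Part 2: The loss at a tree link is small.*

Let $k\to j\to i$ be consecutive oriented links, and let $\hat{\mathbf x}\ge0$ be the minimizer for $(i\leftarrow j)$. By (Q4), stationarity in $x_k$ implies
$$(\omega+P_{j\leftarrow k}+2)\,\hat x_k\ge c\,\omega.$$
If $k\to j$ belongs to a diode or a merging tree, then $\omega=K/5$. By (4), (8) and the inequality $1/(1+x)\ge e^{-x}$,
$$(M_*)_{(i\leftarrow j),(j\leftarrow k)}\ge c\,e^{-25/\sqrt K}. \tag{9}$$

*Part 3: The loss along a line.*

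Let $P_0,\dots,P_{L-1}$ be the forward precisions on the successive links of a line. The matrix entry associated with link $s$ is $K/(K+P_s)\ge e^{-P_s/K}$. Moreover,
$$P_{s+1}=\varphi(P_s),\qquad\varphi(P)=1+\frac{KP}{K+P}.$$
The function $\varphi$ is increasing and concave. Its positive fixed point $P_\infty=\frac12+\sqrt{K+\frac14}$ lies in $[\sqrt K,\sqrt K+1]$, and
$$\varphi'(P_\infty)=\Big(\frac K{K+P_\infty}\Big)^2\le1-\frac1{\sqrt K+1}.$$
The positive part of $P_s-P_\infty$ therefore contracts by at least this factor at each step. By (8),
$$\sum_{s=0}^{L-1}P_s\le L(\sqrt K+1)+3.5\sqrt K(\sqrt K+1)\le\frac{LK}{\sqrt K-1}+4K.$$
Equation (8) also gives $\sum_sP_s\le5L\sqrt K$. The product of the $L$ entries along a line is thus at least
$$\exp\Big(-\min\Big\{\frac{5L}{\sqrt K},\ \frac L{\sqrt K-1}+4\Big\}\Big). \tag{10}$$

*Part 4: Summation over the routes.*

Let $e\in\mathcal H$ leave the hub $h$. There are $F$ directed routes through the stage ending at $h$. Read backward, each route gives a distinct term of $\sum_{e'\in\mathcal H}(M_*^\ell)_{ee'}$, with one matrix entry for each of its links.

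A route has $3D$ diode links, one line and $D$ scaling links. By (9), its term is at least $F^{-1/2}e^{-100D/\sqrt K}$ times (10). All other terms are nonnegative. Summing over the $F$ routes gives (7). $\square$
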